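# Vanishing Complexes in One-Parameter Families of Generalized Semi-infinite Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen and Rückmann classified the topological changes in generic, suitably bounded one-parameter families of semi-infinite feasible sets. Where the index set mapping is lower semicontinuous, only the Morse-type changes of finite optimization occur. We show that these types no longer suffice once the index set depends on the decision variable and its description contains equations.

For every nonempty finite simplicial complex $K$ we construct, in dimensions depending on $K$, a $C^3$-open set of families with a bifurcation point of the following kind. On one side of the critical parameter value the family has, near that point, an open and closed piece homotopy equivalent to $K$. On the other side this copy of $K$ contracts. The same holds for the closure of the family. The index set mapping is lower semicontinuous at the bifurcation point; this is not asserted at nearby points. For infinitely many dimensions $n$ of the decision variable, the homology of $K$ can have rank exponential in $n$.

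**Key words:** Bifurcation point, feasible set, generalized semi-infinite optimization, lower semicontinuity, parametric family, universality

**AMS subject classification:** 90C34, 90C31, 58K25

## 1. Introduction

The feasible set of a generalized semi-infinite problem is cut out by infinitely many inequalities, and the set indexing them moves with the decision variable $x\in\mathbb R^n$. We study such sets in the presence of a real parameter $t$. With $z=(x,t)$ they have the form

$$
\begin{aligned}
M(t)&=\{x\in\mathbb R^n\mid G(z,y)\ge 0,\ y\in Y(z)\},\\
Y(z)&=\{y\in\mathbb R^r\mid U(z,y)=0,\ V(z,y)\ge 0\},
\end{aligned}\tag{1.1}
$$

where

- the data $F=(G,U,V)$ are of class $C^\infty$, and
- $G$ is real-valued, $U$ has $a<r$ components, and $V$ has finitely many components.

We put $M=\{(x,t)\mid x\in M(t)\}$.

For finitely many constraints, the generic changes of $M(t)$ were determined by Jongen, Jonker and Twilt [7]. They are surgeries and attachments of a single cell. Jongen and Rückmann [8] treated index sets $Y(t)$ that do not depend on $x$. Under boundedness assumptions they showed that, generically, nothing new happens at a parameter value where $Y$ is lower semicontinuous. At the remaining values a whole constraint is switched on or off, and the change is not local in $x$.

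When $Y$ depends on $x$, feasible sets may have re-entrant corners and need not be closed; see Stein [12] and, for one-dimensional index sets, Günzel, Jongen and Rückmann [3]. If $Y$ is described by inequalities alone, passing to the closure restores the classical picture. Generically the closure has an explicit description and is a Lipschitz manifold [2, 4, 11]. Jongen and Shikhman [9] proved that the lower level sets of an objective on it change by one cell at each nondegenerate Karush–Kuhn–Tucker point. Their result needs no lower semicontinuity. For systems that include equations, Hamada, Hayano and Teramoto [5] classified the generic constraint germs with at most four parameters.

This leaves the following questions about the full format (1.1):

- Do the normal forms of [7, 8] still describe generic bifurcation points, at least for the closure of $M$?
- Does it help if $Y$ is lower semicontinuous at the bifurcation point?
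- If not, how complicated can a change be that survives all small perturbations?

A complicated change that does not survive perturbations is easy to write down.

EXAMPLE 1.1. Let $K$ be a simplicial complex with $m$ vertices, and consider

$$
\Big\{x\in\mathbb R^m\ \Big|\ \sum_i x_i\ge t,\quad \min_{i\in C}x_i\le0\ \text{ for every minimal nonface } C \text{ of } K\Big\}.
$$

For $t\le0$ this set is star-shaped. For $t>0$, normalizing the positive part of $x$ gives a homotopy equivalence onto $K$. Such behaviour of max–min functions is classical [1]. It relies on the same $x_i$ occurring in several disjunctions with the same constant term.

We show that equations in the description of $Y$ can make this behaviour persistent. The results, in the spirit of Mnëv's universality theorem [10], are as follows.

- For every nonempty finite complex $K$ there are dimensions $n,a,r$ and a nonempty $C^3_s$-open set of data, each member of which has a point $\bar z$ where $K$ is a *vanishing complex* (Definition 2.1) of both $M$ and $\operatorname{cl}M$. The normal forms of [7, 8] admit only vanishing complexes with the homology of a point or a sphere.
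- At $\bar z$ the mapping $Y$ is lower semicontinuous, and there is exactly one active index, at which $D_xG\ne0$. These are the pointwise counterparts of the two regularity hypotheses under which [8, Lemma 5.2] excludes any change.
- For infinitely many $n$, the complex $K$ can have a Betti number of at least $2^{n/6144}$.

The equations in our example vanish to second order at the active index. After rescaling, their solution set has $2^a$ branches, and each inequality acts on many branches at once. This produces the repetitions in Example 1.1. The main difficulty is that the branches move with $z$. We hold them in place by auxiliary inequalities.

Section 2 introduces vanishing complexes, and Section 3 contains the construction. Its perturbations are analysed in Section 4. The main theorem is stated and proved in Section 5.

## 2. Notation and preliminary results

**Semicontinuity and topology**

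The mapping $Y$ is *lower semicontinuous* (lsc) at $\bar z$ if $\operatorname{dist}(y,Y(z))\to0$ as $z\to\bar z$, for every $y\in Y(\bar z)$. It suffices to check this for a dense set of points $y\in Y(\bar z)$. By the implicit function theorem it holds at $y$ if the $y$-gradients of the equations and the active inequalities are linearly independent (LICQ).

We write $C^3_s$ for the strong $C^3$-topology [6]. We use only that the data which are uniformly close to given data, together with their derivatives up to order three, form a $C^3_s$-neighbourhood. The Euclidean norm is $|\cdot|$, and $B_R$ is the closed ball of radius $R$ about $0$ in $\mathbb R^r$. For a real number $s$ we put $s^+=\max\{s,0\}$.

**Vanishing complexes**

A finite simplicial complex $K$ with vertex set $I$ is identified with the set of all $\kappa\in\mathbb R^I$ such that $\kappa\ge0$, $\sum\kappa_i=1$, and the support of $\kappa$ is a face.

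DEFINITION 2.1. Let $M\subset\mathbb R^n\times\mathbb R$, let $\bar z=(\bar x,\bar t)\in M$, and put $M_>=M\cap\{t>\bar t\}$. A nonempty finite complex $K$ is a *vanishing complex of $M$ at $\bar z$* if there are a neighbourhood $N_0$ of $\bar z$ and an open and closed subset $E$ of $M_>\cap N_0$ with the following property. For every neighbourhood $N\subset N_0$ of $\bar z$ there are $t_1<\bar t<t_2$ and a homotopy

$$
\iota_t:K\to (M(t)\times\{t\})\cap N,\qquad t\in[t_1,t_2],
$$

such that

- $\iota_{t_1}$ is constant, and
- for every $t>\bar t$, the map $\iota_t$ takes values in $E$ and is a homotopy equivalence $K\to E$.

The normal forms of Types 1 and 2 in [8, Remark 3.4] are

$$
t=-|x'|^2+|x''|^2\qquad\text{and}\qquad \pm t\ge-|x'|^2+|x''|^2+\sum_i x'''_i,\quad x'''\ge0. \tag{2.1}
$$

We call $\bar z$ a *standard point* of $M$ if the germ of $M$ at $\bar z$ is homeomorphic to the germ at $0$ of one of the sets (2.1), or of a constant family of Euclidean spaces or half-spaces. The homeomorphism must transform $t$ by an increasing function.

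LEMMA 2.2. *At a standard point, every vanishing complex has the integral homology of a point or of a sphere.*

*Proof.* We work in the normal form. Let $N$ be given by $|x'|,|x''|,|x'''|<\delta$ and $|t|<\delta^2$.

For Type 1, the set $M_>\cap N$ is homeomorphic to $\{|x'|<|x''|<\delta\}$. For Type 2, contract $x''$ and $x'''$ to $0$. What remains is convex for the sign $+$, and is homotopy equivalent to $\{0<|x'|<\delta\}$ for the sign $-$. For a constant family, $M_>$ meets every ball in a convex set.

Thus $M_>\cap N$ is empty, contractible or homotopy equivalent to a sphere. For small $N$ the same is true of its open and closed subset $E\cap N$. A homotopy equivalence $K\to E$ factors through $E\cap N$. Hence the reduced homology of $K$ is a direct summand of that of $E\cap N$. □

## 3. The model family

**Encoding the complex**

A *clause* of a complex is either a minimal nonface or a singleton $\{i\}$, where $i$ is a vertex. Let $K_0$ be a nonempty finite complex with $\nu$ clauses, numbered $1,\dots,\nu$. Let $K$ be the join of $q$ copies of $K_0$, with vertex set $I$ and $m=|I|$. The clauses of $K$ are those of its $q$ factors. Choose integers $p\ge1$ and $a\ge\nu$ with

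$$
a\ge17,\qquad a\ge 2p+9,\qquad \binom{a-\nu}{p}\ge q. \tag{3.1}
$$

The case $p=q=1$ covers every complex. Larger values serve only for the exponential bound.

Write $[a]=\{1,\dots,a\}$, and choose distinct $p$-element sets $P_1,\dots,P_q\subset[a]\setminus[\nu]$. If $C$ is clause number $l$ of copy $\alpha$, put $S_C=P_\alpha\cup\{l\}$. For a vertex $i$, let $N_i\subset[\nu]$ consist of the numbers of the clauses containing $i$, and let $l(i)$ be the number of $\{i\}$.

For each ordered pair $k\ne l$ in $[a]$, choose a set $T_{kl}\subset[a]\setminus\{l\}$ with $p+2$ elements, in such a way that all the sets $T_{kl}$ and $T_{kl}\cup\{l\}$ are distinct. This can be done greedily. For fixed $l$ there are

$$
\binom{a-1}{p+2}\ge\binom{a-1}{3}\ge 2a(a-1)
$$

candidates, and each of the fewer than $2a(a-1)$ sets used earlier excludes at most one of them.

We now define integer-valued functions of $S\subset[a]$. Here $\triangle$ denotes symmetric difference.

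- For a vertex $i$ of copy $\alpha$, let $g_i(S)=2|S\triangle P_\alpha|-|S\cap N_i|-1$.
- Let $g_*(S)=p+4-|S|$.
- For $k\ne l$, let $g_{kl}(S)=|(S\triangle T_{kl})\setminus\{l\}|+|(S\triangle T_{kl})\cap\{k\}|$.
- For every $T$ with $1\le|T|\le p+3$ that is none of the sets $P_\alpha$, $S_C$, $T_{kl}$, $T_{kl}\cup\{l\}$, let $g_T(S)=|S\triangle T|$.

The functions in the last three items are called *auxiliary*, and $\mathcal J$ denotes their index set.

LEMMA 3.1. *All $g_j$, $j\in I\cup\mathcal J$, are positive at $\emptyset$. A nonempty set $S$ is of one of two kinds.*

(i) *$S$ is* blocked*: some $g_j(S)$ is negative. This happens exactly for $S=P_\alpha$ and for $|S|>p+4$.*

(ii) *$S$ is* tight*: all $g_j(S)$ are nonnegative, and $J(S)=\{j\mid g_j(S)=0\}$ is nonempty. Here $J(S_C)=C$, and for every other tight set, $J(S)$ consists of one auxiliary index.*

*Proof.* In $g_i(S)+1$, an element of $S\triangle P_\alpha$ contributes $1$ if it lies in $N_i$, and $2$ otherwise. So $g_i$ is negative only at $P_\alpha$, and it vanishes exactly at the sets $S_C$ with $i\in C$.

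The function $g_{kl}$ is nonnegative and vanishes exactly at $T_{kl}$ and $T_{kl}\cup\{l\}$. The function $g_T$ is nonnegative and vanishes exactly at $T$. Together with the sign of $g_*$, this gives all the assertions. □

Each $g_j$ is affine in the indicator vector of $S$. Let $r=a+1$ and $y=(y_0,\dots,y_a)$. Let $\chi^S\in\mathbb R^r$ have $y_0=1$, followed by the indicator vector of $S$. We identify $g_j$ with the linear form $g_j(y)=\sum_{k=0}^a g_{j,k}\,y_k$ satisfying $g_j(\chi^S)=g_j(S)$.

**The data**

The variable $z\in\mathbb R^{n+1}$ has the coordinates

$$
\rho,\qquad A_{kl}\ \ (1\le k\le a,\ 0\le l\le a),\qquad c_1,\dots,c_a,\qquad \gamma_0,\qquad \gamma_j\ \ (j\in I\cup\mathcal J),
$$

except that the $A_{kk}$ and $A_{10}$ are fixed at $0$. We write

$$
z=(\rho,w,\xi),\qquad w=\big(A,c,\gamma_0,(\gamma_j)_{j\in\mathcal J}\big),\qquad \xi=(\gamma_i)_{i\in I}.
$$

Each of $a^2+a$, $|\mathcal J|$ and $m$ is at most the number of subsets of $[a]$ with at most $p+3$ elements. Hence

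$$
n=a^2+a+|\mathcal J|+m\le3\sum_{i\le p+3}\binom ai. \tag{3.2}
$$

For $\varepsilon\in(0,1)$, to be fixed later, the data $F^0=(G^0,U^0,V^0)$ are

$$
\begin{aligned}
u_k&=y_k(y_k-y_0)-\sum_{l=0}^aA_{kl}y_l-c_k, && k\in[a],\\
v_-&=y_0-\rho,\qquad v_+=1-y_0,\\
v_j&=\gamma_j+g_j(y)-\varepsilon^2y_0, && j\in\mathcal J,\\
v_i&=\gamma_i+g_i(y)-\varepsilon y_{l(i)}-\varepsilon^2y_0, && i\in I,\\
G^0&=y_0-\frac1{2a}\sum_{k=1}^ay_k-\rho-\gamma_0 .
\end{aligned}\tag{3.3}
$$

The linear function of $z$ that plays the role of $t$ is specified in (3.5).

**The parameter**

For $A=0$ and $c=0$, the equations define the lines $\{\sigma\chi^S\mid\sigma\in\mathbb R\}$. Put $s_k=1$ for $k\in S$ and $s_k=-1$ otherwise. To first order in $(A,c)$, with $y_0=\sigma>0$ fixed, the coordinate $y_k$ on this line moves by $s_kd_k(S,\sigma)$, where

$$
d_k(S,\sigma)=A_{k0}+\sum_{l\in S}A_{kl}+\frac{c_k}{\sigma}.
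$$

For tight $S$, $j\in J(S)$ and $\sigma\ge1$, put $\ell_{j,S,\sigma}(w)=\sum_{k=1}^ag_{j,k}\,s_k\,d_k(S,\sigma)$ and

$$
L_{j,S,\sigma}=
\begin{cases}
\gamma_j+\ell_{j,S,\sigma}(w)-\sigma&\text{if } j\in I \text{ and } S=S_{\{j\}},\\
\gamma_j+\ell_{j,S,\sigma}(w)&\text{otherwise,}
\end{cases}
\qquad
L_0=\gamma_0-\frac1{2a}\sum_{k=1}^a d_k(\emptyset,1).
\tag{3.4}
$$

Fix a norm $\|w\|$ that dominates all $|\ell_{j,S,\sigma}(w)|$ with $\sigma\ge1$. Put $\sigma_1=1+1/a$. Let $\mathcal L$ be the following finite list of linear forms in $w$:

- $L_0$;
- all $L_{j,S,1}$ with $j\in\mathcal J$;
- all $L_{*,S,\sigma_1}$.

The next lemma is what holds the branches in place. Independence of $c$ is essential, because $c$ will scale quadratically and $t$ linearly.

LEM­MA 3.2. *There are weights $\mu_L>0$, $L\in\mathcal L$, such that $\Lambda=\sum_L\mu_LL$ does not depend on $c$, and*

$$
\sum_L\mu_L|L(w)|\ge(m+8m^2)\|w\|\quad\text{for all }w.
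$$

*Proof.* *Step 1.* The auxiliary forms are

$$
L_{*,S,\sigma}=\gamma_*-\sum_hs_hd_h,\qquad
L_{kl,S,\sigma}=\gamma_{kl}-\sum_{h\ne l}d_h-d_k,\qquad
L_{T,T,\sigma}=\gamma_T-\sum_hd_h,
$$

where $h$ runs through $[a]$ and $d_h$ is evaluated at the respective set and at $\sigma$.

Add up all forms in $\mathcal L$ that do not belong to $g_*$. Since every ordered pair $(k,l)$ occurs equally often, the $c$-part of the sum is a negative multiple of $\sum_h c_h$.

Now add up the forms that belong to $g_*$. Since $p+4<a/2$, each $h$ lies in fewer than half of the sets with $p+4$ elements. So the $c$-part of this sum is a positive multiple of $\sum_h c_h$. A positive combination of the two sums is therefore independent of $c$.

*Step 2.* Suppose that $L(w)=0$ for all $L\in\mathcal L$. Subtracting the two forms belonging to $g_{kl}$ gives

$$
\sum_{h\ne l}A_{hl}+A_{kl}=0\qquad(k\ne l\text{ in }[a]).
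$$

Summation over $k$ yields $\sum_{h\ne l}A_{hl}=0$, and hence $A_{kl}=0$. Thus $d_k=A_{k0}+c_k/\sigma$ does not depend on $S$.

For $\sigma\in\{1,\sigma_1\}$ we have $\gamma_*=\sum_h s_hd_h$ whenever $|S|=p+4$. Exchanging one element of $S$ shows that all $d_h$ have a common value $d(\sigma)$. Then $\gamma_*=(2p+8-a)\,d(\sigma)$, so $d(1)=d(\sigma_1)$. It follows that $c=0$ and $A_{k0}=A_{10}=0$ for all $k$. Consequently $\gamma_0$ and all $\gamma_j$, $j\in\mathcal J$, vanish, and $w=0$.

Hence $\sum_L\mu_L|L(w)|$ is a norm. Multiplying the weights from Step 1 by a large constant proves the lemma. □

We define

$$
t=T^0(z)=\sum_{i\in I}\xi_i+\Lambda(w)-\frac\varepsilon2\rho, \tag{3.5}
$$

and let $x$ consist of all coordinates of $z$ except one of the $\xi_i$. The map $z\mapsto(x,t)$ is a linear isomorphism. So (3.3) has the form (1.1), and $D_xG^0\ne0$.

**Constants**

The following choices do not depend on $\varepsilon$. Put $W=\sum_L\mu_L$ and $\theta=1/(8m)$. Consider the open convex set

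$$
\mathcal B=\{\zeta=(w,\xi)\mid \|w\|<1,\ |\xi_i|<3m\ \ (i\in I)\},
$$

and let $D$ be its Euclidean diameter. Let $w^\beta$ be the point with $A=0$, $c=0$ and all other coordinates equal to $-\beta$. Choose $\beta>0$ and then $\eta>0$ such that

$$
\|w^\beta\|<1,\qquad (m+W)\beta\le\tfrac18,\qquad (1+D)\eta<\beta. \tag{3.6}
$$

## 4. Perturbation of $Y(z)$

**Rescaling**

For $\lambda\ge0$, let $\Delta_\lambda$ multiply the coordinates $c_k$ of $z$ by $\lambda^2$, and all other coordinates by $\lambda$. For $\lambda>0$, data $F$ and a function $T(z)$, put

$$
F_\lambda(z,y)=(\lambda^{-1}G,\ \lambda^{-2}U,\ \lambda^{-1}V)(\Delta_\lambda z,\lambda y),\qquad
T_\lambda(z)=\frac{T(\Delta_\lambda z)-T(0)}{\lambda}.
$$

The component $v_+$ is always omitted from $F_\lambda=(G_\lambda,U_\lambda,V_\lambda)$.

The data $F^*=F^0_\lambda$ do not depend on $\lambda$. Moreover $T^0_\lambda=T^0$, by Lemma 3.2. Let $Z=\{z\mid\|z\|_\infty\le2\}$.

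LEMMA 4.1. *There are $R\ge5\sqrt r$ and $\lambda_0>0$, independent of $\varepsilon$, with the following property. Given $\varepsilon$ and $\omega>0$, let $F$ lie in a sufficiently small $C^3_s$-neighbourhood $\mathcal U$ of $F^0$. Then $Y$ is locally bounded, and there are a point $\bar z$ and smooth new coordinates $(\Psi(z),\,y-\hat y(z))$ with $\Psi(\bar z)=0$. In these coordinates, with $T$ denoting the function $t$, the following hold for $0<\lambda\le\lambda_0$.*

(i) *The $C^1$-distance between $(F_\lambda,T_\lambda)$ and $(F^*,T^0)$ on $Z\times B_R$ is less than $\omega$.*

(ii) *For $z\in Z$, the point $\Delta_\lambda z$ lies in $M$ if and only if no $y\in B_R$ satisfies*

$$
U_\lambda(z,y)=0,\qquad V_\lambda(z,y)\ge0,\qquad G_\lambda(z,y)<0. \tag{4.1}
$$

(iii) *The point $z=0$ lies in $M$, and its only active index is $y=0$.*

*Proof.* *Step 1: coordinates.* Suppose that $|F-F^0|<1$ everywhere. Then every $y\in Y(z)$ satisfies $\rho-1\le y_0\le2$, and the equations bound the remaining $y_k$, locally uniformly in $z$. So $Y$ is locally bounded. Fix $R_0\ge2$ with $Y(z)\subset B_{R_0-1}$ for $\|z\|_\infty\le1$.

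Consider the $r$ equations

$$
\partial u_k/\partial y_k=0\quad(k\in[a]),\qquad \partial u_1/\partial y_0=0 .
$$

For $F^0$ they read $2y_k=y_0$ and $y_1=0$. This is a nonsingular linear system with solution $y=0$. For $F$ close to $F^0$ they therefore have a smooth solution $\hat y(z)$, $\|z\|_\infty\le1$, which is small in $C^2$.

Define the components of $\Psi(z)$ by

$$
\rho=-v_-,\qquad A_{kl}=-\partial u_k/\partial y_l,\qquad c_k=-u_k,\qquad \gamma_j=v_j,\qquad \gamma_0=v_--G,
$$

all evaluated at $(z,\hat y(z))$. For $F^0$ this map is the identity. In general it is $C^2$-close to the identity, so it is a diffeomorphism onto a set containing $\{\|z\|_\infty\le1/2\}$. Put $\bar z=\Psi^{-1}(0)$, and pass to the new coordinates.

On $\{\|z\|_\infty\le1/2\}\times B_{R_0}$, the pair $(F,T)$ is now $C^2$-close to $(F^0,T^0)$. By construction, $F-F^0$ (without $v_+$) and $D_y(U-U^0)$ vanish at $y=0$, for every $z$. Hence, again without $v_+$,

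$$
|U-U^0|\le\omega_1|y|^2,\qquad
|D_{(z,y)}(U-U^0)|+|V-V^0|+|G-G^0|\le\omega_1|y|, \tag{4.2}
$$

where $\omega_1\to0$ as $\mathcal U$ shrinks.

*Step 2: localization.* Let $Q(y)=U^0(0,y)$ and

$$
\Phi(y)=|Q(y)|^{1/2}+(-y_0)^++G^0(0,y)^+ .
$$

This function is positively homogeneous of degree one. If $\Phi(y)=0$, then $y=y_0\chi^S$ with $y_0\ge0$ and $y_0(1-|S|/(2a))\le0$, so $y=0$. Thus $\Phi(y)$ is bounded below by a positive multiple of $|y|$.

Let $z\in Z$, $0\le\lambda\le1/4$ and $y\in Y(\Delta_\lambda z)$, and suppose that $G(\Delta_\lambda z,y)\le0$. Estimating $\Phi(y)$ by (3.3) and (4.2), we obtain

$$
|y|\le C_1\big(\sqrt{\omega_1}\,|y|+\sqrt{\lambda|y|}+\lambda\big),
$$

with $C_1$ depending only on $a$. For small $\omega_1$ this gives $|y|\le R\lambda$, with $R$ depending only on $a$. We may take $R\ge5\sqrt r$.

The case $\lambda=0$ proves (iii). Put $\lambda_0=1/(4R)$. Then $v_+>0$ on $\lambda_0B_R$, and (ii) follows.

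*Step 3: closeness.* Substitute $(\Delta_\lambda z,\lambda y)$ into (4.2). Each differentiation in $(z,y)$ produces a factor $\lambda$ or $\lambda^2$. So $U_\lambda-U^0$ and its first derivatives are $O(\omega_1)$ on $Z\times B_R$, uniformly in $\lambda$.

For $G_\lambda$ and $V_\lambda$, the values are controlled by (4.2), and the derivatives by the $C^1$-distance between $F$ and $F^0$. For $T_\lambda$, both are controlled by the $C^1$-distance between $T$ and $T^0$. This proves (i). □

From now on we use these coordinates. The *closed system* is (4.1) with $G_\lambda\le0$ in place of $G_\lambda<0$. The estimate in Step 2, with $\omega_1=0$ and $\lambda=1$, shows that for $F^*$ and $z\in Z$ all solutions of the closed system lie in $B_R$.

**Lower semicontinuity**

LEMMA 4.2. *For fixed $\varepsilon$ and sufficiently small $\mathcal U$, the mapping $Y$ is lsc at $z=0$.*

*Proof.* Consider first the equations and inequalities of $F^*$ at $z=0$. Their nonzero solutions are positive multiples of vectors $\chi^S$. If $S\ne\emptyset$, some $g_j(S)$ is nonpositive, and the term $-\varepsilon^2y_0$ makes $v_j$ negative. So only the ray through $\chi^\emptyset$ remains. On this ray all inequalities are strict, and $DQ$ has rank $a$ with kernel $\mathbb R\chi^\emptyset$.

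By (4.2) and compactness of the unit sphere, every $y\in Y(0)\setminus\{0\}$ has direction close to $\chi^\emptyset$. At such a point only $v_+$ can be active, and $|y|^{-1}D_yU(0,y)$ is close to $DQ(\chi^\emptyset)$. Hence LICQ holds at $y$.

By Lemma 4.1(i), the system $U_\lambda(0,y)=0$, $V_\lambda(0,y)>0$ has a solution near $\chi^\emptyset$ for every $\lambda\le\lambda_0$. Multiplying these solutions by $\lambda$ gives nonzero points of $Y(0)$ that tend to $0$. So the points satisfying LICQ are dense in $Y(0)$. □

**The branches**

For $0<\lambda\le\lambda_0$ and $\zeta\in\mathcal B$, write

$$
z(\lambda,\zeta)=\Delta_\lambda(1,\varepsilon\zeta),\qquad
\tau_\lambda(\zeta)=\varepsilon^{-1}T_\lambda(1,\varepsilon\zeta),\qquad
\tau(\zeta)=\sum_{i\in I}\xi_i+\Lambda(w)-\tfrac12 .
$$

At the point $z(\lambda,\zeta)$ we have $t-\bar t=\varepsilon\lambda\tau_\lambda(\zeta)$. For $S\neq\emptyset$, put $\sigma_S=(1-|S|/(2a))^{-1}\in(1,2]$. Note that $\sigma_1<\sigma_S$ if $|S|=p+4$.

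LEMMA 4.3. *Let first $\varepsilon$ and then $\mathcal U$ be sufficiently small, and let $F\in\mathcal U$. For $0<\lambda\le\lambda_0$ there are $C^1$-functions*

$$
h_0,\qquad h_{j,S,\sigma}\quad(S\text{ tight},\ j\in J(S),\ 1\le\sigma\le\sigma_S)
$$

*on $\mathcal B$, jointly continuous in $(\lambda,\zeta)$, with the following properties.*

(i) *The differences $h_0-L_0$, $h_{j,S,\sigma}-L_{j,S,\sigma}$ and $\tau_\lambda-\tau$, and their gradients, have norm at most $\eta$ on $\mathcal B$.*

(ii) *The point $z(\lambda,\zeta)$ lies in $M$ if and only if*

$$
h_0(\zeta)\le0\quad\text{and}\quad\min_{j\in J(S)}h_{j,S,\sigma}(\zeta)<0\quad\text{for all tight }S\text{ and }1\le\sigma<\sigma_S. \tag{4.3}
$$

(iii) *If all inequalities in (4.3) hold strictly, also for $\sigma=\sigma_S$, then the closed system at $(1,\varepsilon\zeta)$ has no solution in $B_R$.*

*Proof.* For $F^*$ at $z=(1,0)$, the set $\{U=0,\ v_-\ge0,\ G\le0\}$ consists of the point $\chi^\emptyset$ and the segments

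$$
\{\sigma\chi^S\mid1\le\sigma\le\sigma_S\},\qquad S\ne\emptyset .
$$

They lie in the interior of $B_R$. On them, $y\mapsto(U,v_-)$ has invertible derivative. Along each line $\sigma\chi^S$, the function $G$ increases with slope at least $1/2$.

The implicit function theorem therefore describes the corresponding set in $B_R$ for $z$ near $(1,0)$ and for data $C^1$-close to $F^*$.

- For $S\ne\emptyset$ there is one arc near the segment, running from $\{v_-=0\}$ to $\{G=0\}$. We parametrize it as $y^S(z,\sigma)$, $1\le\sigma\le\sigma_S$, with $v_-$ affine in $\sigma$. On this arc, $G<0$ exactly for $\sigma<\sigma_S$.
- Near $\chi^\emptyset$, the curve $U=0$ has one point $y^\emptyset(z)$ with $v_-=0$, and $G$ increases with $v_-$ along the curve.

For the data $F_\lambda$ and $z=(1,\varepsilon\zeta)$, define

$$
h_0(\zeta)=-\varepsilon^{-1}G_\lambda\big(z,y^\emptyset(z)\big),\qquad
h_{j,S,\sigma}(\zeta)=\varepsilon^{-1}(V_\lambda)_j\big(z,y^S(z,\sigma)\big).
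$$

If $g_j(S)\ne0$, then $|g_j(S)|\ge1$, and $(V_\lambda)_j$ has the sign of $g_j(S)$ on the branch $S$. So blocked branches contain no solution. On a tight branch only the indices in $J(S)$ matter, and near $\chi^\emptyset$ all these inequalities hold. This proves (ii) and (iii).

For (i), take first the data $F^*$. Then $y^S(z,\sigma)$ is smooth and does not depend on $\varepsilon$. Its first variation at $z=(1,0)$, in a direction $(0,\zeta)$, is a multiple of $\chi^S$ plus the vector $(0,s_1d_1,\dots,s_ad_a)$. If $j\in J(S)$, the form $g_j$ annihilates $\chi^S$.

By Taylor's formula and (3.3), $h_{j,S,\sigma}\to L_{j,S,\sigma}$ in $C^1(\mathcal B)$ as $\varepsilon\to0$, uniformly in $\sigma$. Here the term $-\varepsilon y_{l(i)}$ produces the summand $-\sigma$ in (3.4), and the term $-\varepsilon^2y_0$ disappears. In the same way $h_0\to L_0$. For the unperturbed data, $\tau_\lambda=\tau$.

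Fix $\varepsilon$ so that these errors are at most $\eta/2$. The implicit functions depend continuously on the data in the $C^1$-norm. Hence (i) follows from Lemma 4.1(i) when $\omega$ is small enough. □

## 5. The change of $M(t)$

THEOREM 5.1. *Let $K$ be the join of $q$ copies of a nonempty finite complex with $\nu$ clauses. Let $p\ge1$ and $a\ge\nu$ satisfy (3.1), let $r=a+1$, and let $n$ be given by (3.2). There are data $F^0$, with $G^0$ and $V^0$ affine and $U^0$ quadratic, and a $C^3_s$-neighbourhood $\mathcal U$ of $F^0$, such that every $F\in\mathcal U$ has a point $\bar z\in M$ with the following properties.*

(i) *The mapping $Y$ has compact values, is locally bounded, and is lsc at $\bar z$.*

(ii) *There is exactly one active index $\bar y$ at $\bar z$, and $D_xG(\bar z,\bar y)\ne0$.*

(iii) *$K$ is a vanishing complex at $\bar z$ both of $M$ and of $\operatorname{cl}M$.*

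*Proof.* Let $e$ be the unit vector of the coordinate $\gamma_0$, and put $\mu=T^0(e)=\mu_{L_0}>0$. Fix $\varepsilon\le\mu$ so small that Lemma 4.3 applies and $\varepsilon\mathcal B$ lies in the open unit cube.

Assertions (i) and (ii) follow from Lemmas 4.1 and 4.2 and from $D_xG^0\ne0$. We prove (iii) in four steps.

Let $M'$ be either $M$ or $\operatorname{cl}M$, and put

$$
N_0=\Delta_{\lambda_0}\{\|z\|_\infty<1\},\qquad
E=\{z(\lambda,\zeta)\in M'\mid 0<\lambda<\lambda_0,\ \zeta\in\mathcal B,\ \tau_\lambda(\zeta)>0\}.
$$

Then $E\subset M'_>\cap N_0$. By continuity, every point of $E$ satisfies (4.3) with weak inequalities.

*Step 1: bounds on $E$.* Let $z(\lambda,\zeta)\in E$, with $\zeta=(w,\xi)$. By Lemmas 3.1 and 4.3, we have $L(w)\le\eta$ for all $L\in\mathcal L$. Lemma 3.2 gives

$$
\Lambda(w)=\sum_L\mu_L\big(2L(w)^+-|L(w)|\big)\le2W\eta-(m+8m^2)\|w\| .
$$

We have $\tau(\zeta)>-\eta$, and $(1+2W)\eta\le1/4$ by (3.6). Hence

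$$
\sum_{i\in I}\xi_i>\tfrac14+(m+8m^2)\|w\|. \tag{5.1}
$$

The sets $S_C$, with $\sigma=1$, yield

$$
\xi_i\le1+\|w\|+\eta\quad(i\in I),\qquad
\min_{i\in C}\xi_i\le\|w\|+\eta\quad(C\text{ a minimal nonface}). \tag{5.2}
$$

Note that $\eta\le\theta$. Summing the first group of inequalities and using (5.1), we obtain $8m^2\|w\|\le m$. Therefore

$$
\|w\|\le\theta,\qquad |\xi_i|\le2m,\qquad \max_{i\in I}\xi_i>2\theta,\qquad \min_{i\in C}\xi_i\le2\theta \tag{5.3}
$$

for all $i\in I$ and all minimal nonfaces $C$.

*Step 2: $E$ is open and closed in $M'_>\cap N_0$.* The pair $(\lambda,\zeta)$ is a coordinate system on $\{\rho>0\}$, and $\mathcal B$ is open. So $E$ is relatively open.

By (5.3), $\zeta$ stays in a compact subset of $\mathcal B$ on $E$. A limit point of $E$ in $N_0$ is thus either $0$, or of the form $z(\lambda,\zeta)$ with $0<\lambda<\lambda_0$ and $\zeta\in\mathcal B$. Since $0\notin M'_>$, the set $E$ is relatively closed.

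*Step 3: $E$ is homotopy equivalent to $K$.* On $E$, define

$$
\pi_i(\zeta)=\frac{(\xi_i-2\theta)^+}{\sum_{i'\in I}(\xi_{i'}-2\theta)^+}.
$$

By (5.3), the denominator is positive, and the support of $\pi(\zeta)$ contains no minimal nonface. So $\pi(\zeta)\in K$.

For $\kappa\in K$, put

$$
\zeta^\kappa=\big(w^\beta,\ (\tfrac34\kappa_i-\beta)_{i\in I}\big)\in\mathcal B .
$$

At $\zeta^\kappa$ all $\ell_{j,S,\sigma}$ vanish, and $\tau(\zeta^\kappa)=\tfrac14-(m+W)\beta\ge\tfrac18$. Hence each of the following affine functions is at most $-\beta$ at $\zeta^\kappa$:

- $L_0$ and $-\tau$;
- $L_{j,S,\sigma}$ for $j\in\mathcal J$;
- $L_{i,S_{\{i\}},\sigma}$ for $i\in I$;
- $L_{i,S_C,\sigma}$ for a minimal nonface $C$ and $i\in C$ with $\kappa_i=0$.

Every minimal nonface contains a vertex with $\kappa_i=0$. So Lemma 4.3 gives $z(\lambda,\zeta^\kappa)\in E$, with all inequalities strict. We obtain continuous maps

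$$
\Pi:E\to K\times(0,\lambda_0),\quad z(\lambda,\zeta)\mapsto(\pi(\zeta),\lambda),
$$

$$
\Sigma:K\times(0,\lambda_0)\to E,\quad(\kappa,\lambda)\mapsto z(\lambda,\zeta^\kappa).
$$

The support of $\pi(\zeta^\kappa)$ lies in that of $\kappa$. Linear interpolation in $K$ therefore shows that $\Pi\circ\Sigma$ is homotopic to the identity.

For $\Sigma\circ\Pi$, let $z(\lambda,\zeta)\in E$, and put $\zeta'=\zeta^{\pi(\zeta)}$ and $\zeta_s=(1-s)\zeta+s\zeta'$. Suppose that a function $h$ is $\eta$-close to an affine function $L$ in the sense of Lemma 4.3(i), and that $h(\zeta)\le0$ and $L(\zeta')\le-\beta$. Then, for $0<s\le1$,

$$
\begin{aligned}
h(\zeta_s)&\le h(\zeta)+s\big(L(\zeta')-L(\zeta)\big)+s\eta D\\
&\le(1-s)h(\zeta)+s\big(-\beta+\eta+\eta D\big)<0 .
\end{aligned}\tag{5.4}
$$

This applies to $h_0$, to $-\tau_\lambda$, and to $h_{j,S,\sigma}$ for $\sigma<\sigma_S$ whenever $J(S)=\{j\}$.

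For a minimal nonface $C$ and $\sigma<\sigma_{S_C}$, choose $i\in C$ with $h_{i,S_C,\sigma}(\zeta)\le0$. Then $\xi_i\le\|w\|+\eta\le2\theta$, so $\pi_i(\zeta)=0$. Hence (5.4) applies to this function as well.

By Lemma 4.3(ii), $z(\lambda,\zeta_s)\in E$ for all $s\in[0,1]$. Thus $\Pi$ is a homotopy equivalence.

*Step 4: the contraction.* Let $X$ be the set of all $z$ at which the closed system of $F^*$ has no solution. It has the following properties.

- It is invariant under $\Delta_\lambda$ for $\lambda>0$.
- It is invariant under subtracting positive multiples of $e$, since this only increases $G^0$.
- It contains the negative multiples of $e$, since $G^0(0,y)\ge0$ whenever $Q(y)=0$ and $y_0\ge0$.
- It contains $z^\kappa=(1,\varepsilon\zeta^\kappa)$ for all $\kappa\in K$, by Step 3 and Lemma 4.3(iii) applied to $F^0$.

The number $s_0=T^0(z^\kappa)\in(0,\varepsilon/4]$ does not depend on $\kappa$. Define

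$$
\Gamma(\kappa,s)=
\begin{cases}
z^\kappa-\mu^{-1}(s_0-s)\,e,&0\le s\le s_0,\\
\Delta_{1+s/s_0}\,z^\kappa-\mu^{-1}s_0\,e,&-s_0\le s\le0 .
\end{cases}
$$

This map is continuous, and its image is a compact subset of $X\cap\operatorname{int}Z$. Moreover $T^0(\Gamma(\kappa,s))=s$, and $\Gamma(\cdot,-s_0)$ is constant.

Now shrink $\omega$ and $\mathcal U$ once more. By Lemma 4.1(i), the equation

$$
T_\lambda\big(\Gamma(\kappa,s)+\upsilon e\big)=s
$$

has a unique solution $\upsilon=\upsilon_\lambda(\kappa,s)$ with $|\upsilon|\le\omega/\mu$. It is continuous in $(\kappa,s)$, and it does not depend on $\kappa$ for $s=-s_0$. By compactness of $B_R$ and of the image of $\Gamma$, the closed system of $F_\lambda$ has no solution in $B_R$ at these points. This holds for all $\lambda\le\lambda_0$.

Given a neighbourhood $N\subset N_0$ of $0$, choose $\lambda<\lambda_0$ with $\Delta_\lambda Z\subset N$. Put

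$$
\iota_{\bar t+\lambda s}(\kappa)=\Delta_\lambda\big(\Gamma(\kappa,s)+\upsilon_\lambda(\kappa,s)\,e\big),\qquad -s_0\le s\le s_0 .
$$

By Lemma 4.1(ii), $\iota_t$ maps $K$ into $M\cap N$ at parameter value $t$. It is constant for $t=\bar t-\lambda s_0$.

For $s=s_0$, its $\zeta$-coordinate is within $\omega/(\varepsilon\mu)$ of $\zeta^\kappa$. For small $\omega$ its image therefore lies in $E$. By Step 2, the image then lies in $E$ for all $s>0$.

For $s>0$ we have $\Pi(\iota_t(\kappa))=(\pi(\zeta^\kappa),\lambda)$, because $\pi$ does not depend on $\gamma_0$. By Step 3, both this map and $\Pi$ are homotopy equivalences. Hence so is $\iota_t:K\to E$. □

COROLLARY 5.2.

(i) *Every nonempty finite complex with $\nu$ clauses occurs in Theorem 5.1 with $a=\max\{17,\nu+1\}$ and $n\le a^4$. In particular, in suitable dimensions the vanishing complex can have any finitely presented fundamental group, or any prescribed finite abelian group as the torsion of its homology.*

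(ii) *For infinitely many $n$, the vanishing complex in Theorem 5.1 can have a Betti number of at least $2^{n/6144}$.*

(iii) *If $K$ has neither the homology of a point nor that of a sphere, then for every $F\in\mathcal U$ the point $\bar z$ is a nonstandard point of both $M$ and $\operatorname{cl}M$. In these dimensions, no dense class of data has only standard points where $Y$ is lsc.*

*Proof.* For (i), take $p=q=1$ in (3.1) and (3.2). Assertion (iii) follows from Lemma 2.2.

For (ii), let $K_0$ consist of three isolated vertices, so that $\nu=6$. Take $p\ge9$, $a=3p$ and $q=\binom{3p-6}{p}$. The join $K$ is homotopy equivalent to a wedge of $2^q$ spheres of dimension $q-1$.

For $i\le p+3$ we have $\binom{3p}{i-1}\le\frac34\binom{3p}{i}$. So (3.2) gives

$$
3q\le n\le12\binom{3p}{p+3}\le96\binom{3p}{p}=96\,q\prod_{i=0}^{5}\frac{3p-i}{2p-i}\le6144\,q .
$$

Letting $p$ grow proves (ii). □

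**Summary**

The table places Theorem 5.1 beside the earlier results. Its first three rows refer to generic data under the boundedness assumptions of the cited papers. In the third row, $t$ is regarded as an objective function on $\operatorname{cl}M$.

| Index set | Lower semicontinuity | Change of topology |
|---|---|---|
| $Y(t)$, equations and inequalities | holds at $\bar t$ | none, or one of the types (2.1) [8] |
| $Y(t)$, equations and inequalities | fails at $\bar t$ | a constraint is switched on or off; not local in $x$ [8] |
| $Y(x,t)$, inequalities only | not required | one cell per nondegenerate critical point [9, 11] |
| $Y(x,t)$, equations and inequalities | holds at $\bar z$ | any vanishing complex, on an open set of data in suitable dimensions |

Theorem 5.1 has three restrictions. It is local, and it determines one open and closed piece of $M_>$ near $\bar z$, not all of $M_>$. The number of equations grows with $K$, and we do not decide whether a bounded number suffices. Finally, lower semicontinuity is proved at $\bar z$ only, so the theorem makes no assertion about index set mappings that are lsc on a whole neighbourhood.
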